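# Conjunctive Queries with Negation: A Trichotomy for Finitely Defined Classes of Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Boolean conjunctive queries of bounded width in which one symmetric binary relation of bounded degree, such as equality, is negated along the edges of a graph on $k$ variables. For every class of graphs defined by finitely many forbidden induced subgraphs, the cost of negation is polynomial, $2^{\Theta(k)}$, or $2^{\Theta(k\log k)}$, where the lower bounds assume the Exponential Time Hypothesis. The last case occurs exactly when the class contains one of nine explicit classes. The lower bounds hold already for disequalities, except that for two of the nine classes we negate a different relation of degree one. We also prove an unconditional trichotomy for the Boolean tensor rank of conjunctions of disequalities over the same classes, up to a factor logarithmic in the domain size.

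The main tool is a structure theorem. If a graph excludes one induced subgraph from each of the nine classes, then its edges can be covered by cliques and bicliques so that every vertex lies in a bounded number of them.

## 1 Introduction

We consider Boolean queries of the form

$$Q \leftarrow \mathsf{body}\ \wedge \bigwedge_{uv\in E(G)} \neg R(X_u,X_v). \tag{1}$$

Here $\mathsf{body}$ is a conjunction of positive atoms in which all variables occur, and $G$ is a graph on $k$ of the variables, called the *pattern* of $Q$. The relation $R$ is symmetric and has *degree* at most a constant $d$: each set $R(a)=\{b : (a,b)\in R\}$ has at most $d$ elements. If $R$ is equality, then $d=1$ and the negated atoms are disequalities.

Papadimitriou and Yannakakis [16] showed that disequalities can be added to an acyclic query at the cost of a factor $2^{O(k\log k)}$, up to logarithmic factors in the database size. Abo Khamis, Ngo, Olteanu and Suciu [1] treated negated relations of bounded degree. They explained the cost as the rank of a Boolean tensor and lowered it for particular patterns, such as stars. We ask which patterns are cheap, and which costs can occur at all.

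Three queries with the same body illustrate the question:

$$
\begin{aligned}
Q_1 &\leftarrow \mathsf{body}\wedge \textstyle\bigwedge_{u\ne v} X_u\neq X_v,\\
Q_2 &\leftarrow \mathsf{body}\wedge \textstyle\bigwedge_{u\ne v \text{ in the same row or column}} X_u\neq X_v,\\
Q_3 &\leftarrow \mathsf{body}\wedge \textstyle\bigwedge_{u\ne v \text{ not partners}} X_u\neq X_v.
\end{aligned}
$$

In $Q_2$ the variables are the cells of a table, and in $Q_3$ they come in $k/2$ pairs of partners. Color coding [3] answers $Q_1$ at cost $2^{O(k)}$. The same cost suffices for $Q_2$. The query $Q_3$ drops only $k/2$ disequalities from $Q_1$, yet under the Exponential Time Hypothesis (ETH) its worst-case cost is not $2^{o(k\log k)}$. Thus neither the density nor the treewidth of a pattern determines its cost.

### 1.1 Main Contribution

A graph class is *finitely defined* if it consists of all graphs with no induced subgraph in some finite set $\mathcal O$. Line graphs, cographs, split graphs and graphs of bounded degree are examples.

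Our bipartite graphs have a left and a right side. On vertices $a_1,\dots,a_n$ and $b_1,\dots,b_n$, the *half graph* has the edges $a_ib_j$ with $i<j$, and the *crown* has those with $i\ne j$. For a bipartite graph $H$, put $H^0=H$, obtain $H^1$ by making the left side a clique, and obtain $H^2$ by making both sides cliques.

For $j\in\{0,1,2\}$, let $\mathsf{Half}_j$, $\mathsf{Crown}_j$ and $\mathsf{Tree}_j$ consist of the induced subgraphs of the graphs $H^j$, where $H$ ranges over half graphs, crowns and trees, respectively. We call these nine classes *critical*.

Fix $d,w\ge1$. A query is given with a tree decomposition of its body of fractional hypertree width at most $w$, which counts towards its size $|Q|$. An algorithm has *overhead* $f(k)$ if it is deterministic and runs in time $f(k)\cdot|Q|^{O(1)}\cdot N^w\log^2N$ on databases of size $N$.

**Theorem 1.1.** Let $\mathcal G$ be a finitely defined class, and consider the queries (1) with pattern in $\mathcal G$.

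- **(a)** If $\mathcal G$ has bounded vertex cover number, they can be answered with overhead $k^{O(1)}$.
- **(b)** If $\mathcal G$ has unbounded vertex cover number and contains no critical class, they can be answered with overhead $2^{O(k)}$. Under ETH, they cannot be answered in time $2^{o(k)}(|Q|N)^{O(1)}$.
- **(c)** If $\mathcal G$ contains a critical class, they can be answered with overhead $2^{O(k\log k)}$. Under ETH, they cannot be answered in time $2^{o(k\log k)}(|Q|N)^{O(1)}$.

The case that applies is decidable from $\mathcal O$. The lower bounds hold for $d=1$ and acyclic bodies of arity at most two. They hold when $R$ is equality, except possibly in case (c) when $\mathcal G$ contains no critical class other than $\mathsf{Tree}_1$ or $\mathsf{Tree}_2$.

The second theorem needs no complexity assumption. Let $r_{\mathcal G}(k,N)$ be the largest Boolean tensor rank of $\bigwedge_{uv\in E(G)}X_u\ne X_v$ over the domain $[N]$, among graphs $G\in\mathcal G$ with at most $k$ vertices.

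**Theorem 1.2.** Let $\mathcal G$ be finitely defined, let $k$ be large, and let $N\ge k$.

- **(a)** If $\mathcal G$ has bounded vertex cover number, then $r_{\mathcal G}(k,N)\le k^{O(1)}\log N$.
- **(b)** If $\mathcal G$ has unbounded vertex cover number but omits some clique, some tree, some half graph and some crown, then $2^{\Omega(k)}\le r_{\mathcal G}(k,N)\le 2^{O(k)}\log N$.
- **(c)** Otherwise, $2^{\Omega(k\log k)}\le r_{\mathcal G}(k,N)\le 2^{O(k\log k)}\log N$.

For classes of bounded clique number the two classifications coincide. For these classes, under ETH, evaluation by Boolean tensor decomposition is optimal up to a constant factor in the exponent.

Both theorems rest on a description of the cheap patterns. A *cover* of $G$ is a family of *pieces* that together contain every edge of $G$. A piece is either a clique of $G$ or a *biclique* $(A,B)$, meaning two disjoint vertex sets with all edges between them present in $G$. The *load* of a cover is the largest number of pieces that contain one vertex.

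**Theorem 1.3.** The graphs of a finitely defined class have covers of bounded load if and only if the class contains no critical class. In that case, such covers can be computed in polynomial time.

The proofs have three ingredients:

1. Excluding the critical classes forces a cover of bounded load (Section 4). We attach canonical pieces to every vertex, and show that an edge missed by them can be unfolded into a tree.
2. A cover of bounded load gives single-exponential overhead (Section 5).
3. In a finitely defined class that contains a critical class, $O(n)$ variables can test two strings of $n\log n$ bits for equality (Section 6).

Hidden constants may depend on $\mathcal G$, $d$ and $w$.

## 2 Preliminaries

The *Boolean tensor rank* of a relation is the least $r$ such that it is a disjunction of $r$ conjunctions of unary predicates. We use the following known results.

**Hashing** [15]. For all $n,m\ge2$, there is a family of $m^{O(1)}\log n$ maps $[n]\to[m^2]$ such that on every set of at most $m$ elements some map is injective. There is also such a family of $2^{O(m)}\log n$ maps $[n]\to[m]$. They can be constructed in time $m^{O(1)}n\log n$ and $2^{O(m)}n\log n$, respectively.

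**InsideOut** [2]. Given a tree decomposition of fractional hypertree width $w$, a sum-product query without free variables over a commutative semiring can be evaluated with $|Q|^{O(1)}N^w\log N$ steps and semiring operations. Adding unary factors does not increase the width.

**Graphs of high girth** [12]. For every odd $e\ge3$ and every prime power $D$, there is an explicit $D$-regular bipartite graph with $D^e$ vertices per side and girth at least $e+5$.

**ETH** [10]. Under ETH, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.

**Algebraic closure** (see [19]). Let $C$ be a subset of a first-order structure in a countable language. Its algebraic closure $\mathrm{acl}(C)$ is the union of all finite sets definable with parameters from $C$. It satisfies $\mathrm{acl}(\mathrm{acl}(C))=\mathrm{acl}(C)$ and is countable if $C$ is.

Call a structure *rich* if, for every countable $C$, the set $\mathrm{acl}(C)$ consists exactly of the elements with a finite orbit under the automorphisms that fix $C$ pointwise. Every structure has a rich elementary extension, since any $\aleph_1$-saturated, strongly $\aleph_1$-homogeneous extension is rich.

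We also need a standard Ramsey argument.

**Proposition 2.1.** A class closed under induced subgraphs has unbounded vertex cover number if and only if it contains all matchings, all cliques, or all complete bipartite graphs.

*Proof.* Each of the three families has unbounded vertex cover number. Conversely, take many disjoint edges $a_ib_i$, and color each pair $i<j$ by the adjacencies among $a_i,b_i,a_j,b_j$. A large homogeneous set gives a large induced matching, clique, or complete bipartite graph. ∎

## 3 Example

**A cheap pattern.** The rows and columns of $Q_2$ form a cover of load two. Give each variable $X_u$ the two tagged values $(\text{row of }u,X_u)$ and $(\text{column of }u,X_u)$. The disequalities say exactly that these $2k$ tagged values are distinct. One application of color coding with $2k$ colors therefore checks all of them.

**An expensive pattern.** In $Q_3$, let the partners be $a_i,b_i$ for $i\in[n]$, so that the pattern lies in $\mathsf{Crown}_2$. Suppose one part of the body writes a permutation of $[n]$ into $a_1,\dots,a_n$, and an unrelated part writes a permutation into $b_1,\dots,b_n$. The disequalities hold if and only if the two permutations are equal. Hence $2n$ variables enforce a join on $\log_2 n!$ bits, which the width of the body does not see.

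## 4 Covering patterns by cliques and bicliques

Let $\mathcal G$ be defined by the finite set $\mathcal O$, and suppose that it contains no critical class. Then $\mathcal O$ has a member in each of the nine classes. In this section graphs may be infinite, and we call a graph *$\mathcal O$-free* if it has no induced subgraph in $\mathcal O$.

### 4.1 Flats

Write $u\approx v$ if $u$ and $v$ are equal or adjacent. For a vertex set $S$, let
$$S^\perp=\{v: v\approx s\text{ for all }s\in S\}.$$
Sets of this form are called *flats*. Intersections of flats are flats, and $S^{\perp\perp}$ is the least flat containing $S$. We abbreviate $\{v\}^{\perp\perp}$ to $\langle v\rangle$.

Write $A\perp B$ if $A\subseteq B^\perp$. This relation is symmetric, and $\langle u\rangle\perp\langle v\rangle$ holds exactly when $u\approx v$.

**Lemma 4.1.** There is $h=h(\mathcal O)$ such that, in an $\mathcal O$-free graph, every chain of flats $A_0\supsetneq\dots\supsetneq A_n$ has $n\le h$. Every flat equals $S^\perp$ for some $S$ with $|S|\le h$.

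*Proof.* Choose $a_i\in A_{i-1}\setminus A_i$. Since $A_i=A_i^{\perp\perp}$, there is $b_i\in A_i^\perp$ with $a_i\not\approx b_i$. For $i<j$ we have $a_j\in A_i$, so $a_j\approx b_i$. In particular, the $a_i$ are distinct, the $b_i$ are distinct, and $a_i\ne b_i$.

Color each pair $i<j$ by the equalities and adjacencies among $a_i,b_i,a_j,b_j$, and pass to a homogeneous subsequence of length at least three. In it no $a_i$ equals a $b_j$, since otherwise two of the $a$'s or two of the $b$'s would coincide. The $a$'s form a clique or an independent set, and so do the $b$'s. The pairs $a_ib_j$ with $i<j$ are all edges or all non-edges.

We thus obtain an induced $H^0$, $H^1$ or $H^2$, where $H$ is a crown or a half graph. (Both are invariant, up to isomorphism, under exchanging the sides.) If $n$ is large, Ramsey's theorem makes this graph large enough to contain a member of $\mathcal O$.

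For the second statement, write the flat as $T^\perp$. Starting from $S=\emptyset$, add elements of $T$ to $S$ as long as some element strictly shrinks $S^\perp$. This stops after at most $h$ steps. ∎

We regard an $\mathcal O$-free graph as a structure with two sorts, vertices and flats, and with the adjacency and membership relations. By Lemma 4.1, these structures are the models of a first-order theory $\Sigma$. Its axioms say that the graph is $\mathcal O$-free, and that the second sort lists, once each, exactly the sets $S^\perp$ with $|S|\le h$.

For a vertex $v$, let $L(v)$ be the set of flats in $\mathrm{acl}(\{v\})$. A flat $A$ *explains* an edge $uv$ if
$$A\in L(u)\cap L(v),\qquad u\in A,\qquad v\in A^\perp.$$
We will show that every edge is explained.

### 4.2 General position

In this subsection and the next, fix a rich model of $\Sigma$. Let $\Gamma_v$ be the group of automorphisms that fix $v$ and every member of $L(v)$. Since $\{v\}\cup L(v)$ is a countable subset of $\mathrm{acl}(\{v\})$,

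$$\text{every flat with a finite $\Gamma_v$-orbit belongs to $L(v)$.}\tag{2}$$

Thus $L(v)$ is exactly the set of flats fixed by $\Gamma_v$. It contains $\langle v\rangle$ and the whole vertex set, and it is closed under intersections and under $A\mapsto A^\perp$.

Let $\mathrm{cl}_v(A)$ be the least member of $L(v)$ containing the flat $A$. Every automorphism $\gamma$ satisfies $\gamma\,\mathrm{cl}_v(A)=\mathrm{cl}_{\gamma v}(\gamma A)$. Moreover, closure of $L(v)$ under $B\mapsto B^\perp$ gives

$$A\perp B\iff \mathrm{cl}_v(A)\perp B\qquad\text{for }B\in L(v).\tag{3}$$

**Lemma 4.2.** Let $A_i,B_i$, for $i\in[m]$, be flats with $\mathrm{cl}_v(A_i)\not\perp B_i$. Then some $\gamma\in\Gamma_v$ satisfies $\gamma A_i\not\perp B_i$ for all $i$.

*Proof.* Call a subset of $\Gamma_v$ *closed* if it has the form
$$\{\gamma\in\Gamma_v:\gamma A_i\subseteq C_i\text{ for all }i\}$$
for flats $C_1,\dots,C_m$. The group $\Gamma_v$ is closed. Closed sets are preserved by intersection and by left multiplication with elements of $\Gamma_v$.

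For a closed set $Z$, let $C_i(Z)$ be the least flat containing $\gamma A_i$ for all $\gamma\in Z$. These $m$ flats define $Z$ and are monotone in $Z$. By Lemma 4.1, every chain of closed sets is therefore finite.

Call a nonempty closed set *irreducible* if it is not a finite union of proper closed subsets. By the chain condition, $\Gamma_v$ is a finite union of irreducible sets, and every irreducible set lies in one of these. Hence there are finitely many maximal irreducible sets. Left multiplication permutes them.

Let $Z$ be one of them. Since $\delta C_i(Z)=C_i(\delta Z)$ for $\delta\in\Gamma_v$, each $C_i(Z)$ has a finite orbit, and so belongs to $L(v)$ by (2). Taking any $\gamma\in Z$, we get $A_i\subseteq\gamma^{-1}C_i(Z)=C_i(Z)$. Therefore $\mathrm{cl}_v(A_i)\subseteq C_i(Z)$.

If the lemma fails, then $Z$ is covered by the $m$ closed sets $\{\gamma:\gamma A_i\subseteq B_i^\perp\}$. Being irreducible, it lies in one of them. For that $i$ we have $\mathrm{cl}_v(A_i)\subseteq C_i(Z)\subseteq B_i^\perp$, a contradiction. ∎

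### 4.3 Unfolding an edge

**Lemma 4.3.** In a rich model of $\Sigma$, every edge is explained by some flat.

*Proof.* Suppose that the edge $u_0u_1$ is not explained. Subscripts of $u$, and all congruences, are taken modulo 2.

*Step 1: three thresholds.* For $i\in\{0,1\}$, define
$$U^i_0=\langle u_i\rangle,\qquad U^i_{n+1}=\mathrm{cl}_{u_{i+n+1}}(U^i_n).$$
Then $U^i_n\in L(u_{i+n})$. Both sequences are nondecreasing, so they are eventually constant.

If $i+m\not\equiv j+n$, two applications of (3) give
$$U^i_{m+1}\perp U^j_n\iff U^i_m\perp U^j_n\iff U^i_m\perp U^j_{n+1}.$$
Hence, among pairs $(m,n)$ with $m+n\equiv i+j$, the truth of $U^i_m\perp U^j_n$ depends only on $i$, $j$ and the sum $m+n$. It holds for the smallest such sum, because $u_i\approx u_j$. Once it fails, it fails for all larger sums.

There are therefore thresholds $r_{ij}=r_{ji}$, each either infinite or a nonnegative integer congruent to $i+j$, such that

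$$U^i_m\perp U^j_n\iff m+n\le r_{ij}\qquad\text{whenever } m+n\equiv i+j.\tag{4}$$

The eventual value $A$ of $U^0_n$ belongs to $L(u_0)\cap L(u_1)$ and contains $u_0$. It does not explain the edge, so $A\not\perp U^1_0$. Thus $1\le r_{01}<\infty$.

*Step 2: a tree of copies.* Let $T$ be the countable tree in which all degrees are infinite, and let $\varepsilon:V(T)\to\{0,1\}$ be a proper coloring. We construct automorphisms $\gamma_p$, for $p\in V(T)$, such that

$$\gamma_pU^i_m\perp\gamma_qU^j_n\iff m+\mathrm{dist}(p,q)+n\le r_{ij}\tag{5}$$

whenever $i+m\equiv\varepsilon(p)$ and $j+n\equiv\varepsilon(q)$. For $p=q$ this follows from (4), whichever automorphism is chosen.

Enumerate the nodes so that each node after the first has exactly one earlier neighbor. Assign the identity to the first node. Let $q'$ be the next node, let $q$ be its earlier neighbor, and put $v=\gamma_q u_{\varepsilon(q)}$. Consider all pairs of flats
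$$A=\gamma_qU^j_n,\qquad B=\gamma_pU^i_m,$$
where $p$ is an earlier node, $i+m\equiv\varepsilon(p)$, and $j+n\equiv\varepsilon(q')$. There are finitely many distinct pairs.

We have $\mathrm{cl}_v(A)=\gamma_qU^j_{n+1}$ and $\mathrm{dist}(p,q')=\mathrm{dist}(p,q)+1$. So (5) for $p$ and $q$ says that
$$\mathrm{cl}_v(A)\perp B\iff m+\mathrm{dist}(p,q')+n\le r_{ij}.$$
By Lemma 4.2, some $\delta\in\Gamma_v$ satisfies $\delta A\not\perp B$ for all pairs with $\mathrm{cl}_v(A)\not\perp B$. For the other pairs we have $\delta A\perp B$, because $\delta A\subseteq\mathrm{cl}_v(A)$. Setting $\gamma_{q'}=\delta\gamma_q$ therefore maintains (5).

Put $\theta(p)=\gamma_pu_{\varepsilon(p)}$. The case $m=n=0$ of (5) gives

$$\theta(p)\approx\theta(q)\iff\mathrm{dist}(p,q)\le r_{\varepsilon(p)\varepsilon(q)}.\tag{6}$$

*Step 3: a critical class.* Let $r=r_{ab}\ge1$ be the largest finite threshold. Take a second copy $T'$ of $T$ and replace each of its edges by a path with $r$ edges. Since $r\equiv a+b$, the result embeds in $T$ so that the nodes on the two sides of $T'$ receive the colors $a$ and $b$. Distinct nodes of $T'$ are then at distance $r$ if they are adjacent in $T'$, and at distance at least $2r$ otherwise.

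Apply (6) to distinct nodes of $T'$. Nodes on opposite sides have $\approx$-related images exactly when they are adjacent in $T'$. Nodes on one side, of color $c$, have $\approx$-related images exactly when $r_{cc}=\infty$. So for some $j\in\{0,1,2\}$ and a suitable choice of the left side, $\theta$ preserves and reflects the relation $\approx$ of $(T')^j$.

Distinct vertices of $(T')^j$ have distinct closed neighborhoods, so $\theta$ is injective on them. The model thus contains every member of $\mathsf{Tree}_j$ as an induced subgraph. One of these belongs to $\mathcal O$, a contradiction. ∎

### 4.4 A uniform bound

**Proposition 4.4.** There is a constant $t$ such that every $G\in\mathcal G$ has a cover of load at most $t$, computable in polynomial time.

*Proof.* Enumerate all pairs $(\varphi_i,c_i)$, where $\varphi_i(x,Z)$ is a formula with one free vertex variable and one free flat variable, and $c_i$ is a positive integer. Let $L_n(v)$ consist of the flats $A$ such that, for some $i\le n$, the formula $\varphi_i(v,Z)$ has at most $c_i$ solutions and $A$ is one of them. Membership in $L_n(v)$ is first-order definable. We have $|L_n(v)|\le c_1+\dots+c_n$, and $L(v)$ is the increasing union of the sets $L_n(v)$.

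We claim that for some $n$, every edge $uv$ in every model of $\Sigma$ is explained by a member of $L_n(u)\cap L_n(v)$. Otherwise, the compactness theorem gives a model with one edge for which this fails for all $n$. It still fails in a rich elementary extension, contradicting Lemma 4.3.

Fix this $n$, and let $G\in\mathcal G$. For each flat $A$ of $G$, put
$$P=\{u\in A:A\in L_n(u)\},\qquad P'=\{v\in A^\perp:A\in L_n(v)\},\qquad K=P\cap P'.$$
The clique $K$ and the bicliques $(P\setminus K,P')$ and $(K,P'\setminus K)$ contain every edge $uv$ with $u\in P$ and $v\in P'$. Taken over all $A$, these pieces form a cover of load at most $3(c_1+\dots+c_n)$. We discard pieces without edges.

By Lemma 4.1, $G$ has at most $(k+1)^h$ flats. Computing the cover amounts to evaluating finitely many fixed formulas on a structure of polynomial size. ∎

## 5 From covers to tensor decompositions and algorithms

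The first decomposition handles cases (a) and (c).

**Proposition 5.1.** Let $C$ be a vertex cover of $G$, and let $m=(d+1)k$. The conjunction of the negated atoms in (1) has Boolean rank at most $m^{2|C|+O(1)}\log N$. Given $C$, the query can be answered with overhead $m^{2|C|+O(1)}$.

*Proof.* Take the first hash family of Section 2 on the active domain. For each map $f$ in it and each $g:C\to[m^2]$, form the conjunction of the unary conditions

- $f(X_c)=g(c)$, for each $c\in C$;
- $g(c)\notin f(R(X_v))$, for each edge $cv$ with $c\in C$.

These conditions imply all negated atoms. Conversely, suppose that a tuple $(x_v)$ satisfies the negated atoms. Choose $f$ injective on $\bigcup_v(\{x_v\}\cup R(x_v))$, and put $g(c)=f(x_c)$. Then the conditions hold. To answer the query, run InsideOut once for each pair $(f,g)$. ∎

For case (b), we hash each value together with a piece, as in Section 3. One hash family then serves all pieces at once.

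**Proposition 5.2.** Given a cover $\mathcal P$ of $G$ of load $t\ge1$, the query (1) can be answered with overhead $2^{O(dtk)}$. If all pieces are bicliques, then the conjunction of the negated atoms has Boolean rank at most $2^{O(dtk)}\log N$.

*Proof.* Let $m=(d+1)tk$. Take the second hash family of Section 2 on the pairs $(P,z)$, where $P\in\mathcal P$ and $z$ is a value. It has $2^{O(m)}\log N$ members. For each member $f$ and each $S\subseteq[m]$, impose the following conditions.

1. For each biclique $P=(A,B)$: $f(P,X_u)\in S$ for all $u\in A$, and $f(P,z)\notin S$ for all $v\in B$ and $z\in R(X_v)$.
2. For each clique $P$ and each $u\in P$: $f(P,X_u)\in S$, and $f(P,z)\notin S$ for all $z\in R(X_u)\setminus\{X_u\}$.
3. The colors $f(P,X_u)$ are pairwise distinct, where $(P,u)$ ranges over the cliques $P\in\mathcal P$ and the vertices $u\in P$ with $(X_u,X_u)\in R$.

Suppose that $(x_u,x_v)\in R$ for an edge $uv$. If this edge lies in a biclique of the cover, Condition 1 fails, since $R$ is symmetric. If it lies in a clique of the cover, Condition 2 fails when $x_u\ne x_v$, and Condition 3 fails when $x_u=x_v$.

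Conversely, suppose that $(x_v)$ satisfies all negated atoms. There are at most $m$ pairs $(P,z)$ such that $z\in\{x_v\}\cup R(x_v)$ for some vertex $v$ of $P$. Choose $f$ injective on them. Let $S$ consist of exactly the colors that Conditions 1 and 2 require to be in $S$. By injectivity, a violation of any condition would give an edge $uv$ with $(x_u,x_v)\in R$. So all three conditions hold.

Conditions 1 and 2 are conjunctions of unary predicates. Without cliques Condition 3 is empty, which proves the rank bound.

In general, we check Condition 3 by the dynamic program of color coding [3], written as a semiring. Its elements are families of subsets of $[m]$, with
$$\mathcal A\oplus\mathcal B=\mathcal A\cup\mathcal B,\qquad \mathcal A\otimes\mathcal B=\{I\cup J: I\in\mathcal A,\ J\in\mathcal B,\ I\cap J=\emptyset\},$$
and with $\mathbf 0=\emptyset$ and $\mathbf 1=\{\emptyset\}$. An operation takes time $2^{O(m)}$.

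The positive atoms become $\{\mathbf0,\mathbf1\}$-valued factors. Each pattern variable $X_u$ gets a unary factor. Its value at $x$ is $\mathbf0$ if $x$ violates Condition 1 or 2 at $u$. Otherwise it is $\mathbf1$ if $(x,x)\notin R$, and it is $\bigotimes_P\{\{f(P,x)\}\}$ if $(x,x)\in R$, where $P$ ranges over the cliques of the cover that contain $u$.

The sum-product is nonzero exactly when some assignment satisfies the body and Conditions 1–3. We evaluate it by InsideOut for each pair $(f,S)$. ∎

## 6 Lower bounds

### 6.1 Channels

**Definition 6.1.** Let the vertices of $G$ be divided into a left and a right side. A *channel of order $q$* consists of assignments $\alpha_1,\dots,\alpha_q$ of values to the left side and $\beta_1,\dots,\beta_q$ to the right side, such that $\alpha_i\cup\beta_j$ is a proper coloring of $G$ if and only if $i=j$.

A channel is a fooling set: a conjunction of unary predicates that accepts both $\alpha_i\cup\beta_i$ and $\alpha_j\cup\beta_j$ also accepts $\alpha_i\cup\beta_j$. So if the channel uses at most $N$ values, the disequalities of $G$ have Boolean rank at least $q$ over $[N]$.

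**Lemma 6.2.** If $H$ is a half graph or a crown with $n$ vertices per side, then $H^0$, $H^1$ and $H^2$ have a common channel of order $n!$ with $n$ values.

*Proof.* For each permutation $\sigma$ of $[n]$, put $\alpha_\sigma(a_i)=\beta_\sigma(b_i)=\sigma(i)$. The coloring $\alpha_\sigma\cup\beta_\sigma$ is proper, because $a_ib_i$ is never an edge. If $\alpha_\sigma\cup\beta_\pi$ is proper, then $\sigma(i)\ne\pi(j)$ whenever $i<j$. Hence $\pi^{-1}\sigma(i)\le i$ for all $i$, which forces $\sigma=\pi$. ∎

For the tree classes we use graphs that look locally like trees.

**Lemma 6.3.** Let $H$ be a $D$-regular bipartite graph without 4-cycles, with $n$ vertices per side. If $D$ is large enough, then $H$ has a channel of order at least $D^{n/20}/18$ with at most $n$ values. It can be found in time $2^{O(n\log n)}$.

*Proof.* Choose an integer $\ell$ with $0.5\,\ell\ln\ell\le D\le0.6\,\ell\ln\ell$. For large $D$ it exists and satisfies $\sqrt D\le\ell<D\le n$.

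Color the left side by a uniformly random map $\alpha$ into $[\ell]$. Then, independently for each right vertex $b$, choose $\beta(b)$ uniformly among the colors of $[\ell]$ that are absent from the neighborhood of $b$. If there is no such color, put $\beta(b)=0$. The coloring $\alpha\cup\beta$ is always proper.

Fix a left vertex $a$ and condition on $\alpha(a)$. For a neighbor $b$ of $a$, let $Z$ count the colors absent from the neighborhood of $b$. Then
$$\mathbb EZ=(\ell-1)(1-1/\ell)^{D-1}\ge1$$
for large $\ell$. The indicators that sum to $Z$ are pairwise negatively correlated, since $1-2/\ell\le(1-1/\ell)^2$. Hence $\mathbb E[Z^2]\le\mathbb EZ+(\mathbb EZ)^2$, and
$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb E[Z^2]\ge1/2.$$
By symmetry, $\beta(b)$ equals each color in $[\ell]\setminus\{\alpha(a)\}$ with probability at least $1/(2\ell)$.

As $H$ has no 4-cycle, two neighbors of $a$ have no other common neighbor. The colors of the neighbors of $a$ are therefore independent given $\alpha(a)$. So each color other than $\alpha(a)$ is absent from them with probability at most $\exp(-D/(2\ell))\le\ell^{-1/4}$.

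Let $F_a\ge1$ count the colors of $[\ell]$ absent from the neighborhood of $a$. We have shown that $\mathbb EF_a\le1+\ell^{3/4}\le\ell^{0.8}$. Exactly $\prod_aF_a$ maps $\alpha'$ into $[\ell]$ make $\alpha'\cup\beta$ proper. By Jensen's inequality, the logarithm of this product has expectation at most $0.8\,n\ln\ell$. By Markov's inequality, the product is at most $\ell^{0.9n}$ with probability at least $1/9$.

Consequently, at least $\ell^n/9$ maps $\alpha$ have a partner $\beta_\alpha$ that is compatible with $\alpha$, and with at most $\ell^{0.9n}$ maps in total. Join two distinct such maps if one is compatible with the partner of the other. This graph has average degree at most $2\ell^{0.9n}-2$. By Turán's theorem, it has an independent set of size at least $\ell^{0.1n}/18$. That set, together with the partners, is the required channel.

The partners can be found by exhaustive search, and the independent set by the minimum-degree greedy algorithm. ∎

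**Corollary 6.4.** Suppose that a finitely defined class $\mathcal G$ contains a critical class with index $j$. There is an integer $c\ge2$ such that, for every large power $n$ of $c$, some bipartite graph $H_n$ with $n$ vertices per side has the following properties.

1. For every $p$, one can construct in time polynomial in $pn$ a graph in $\mathcal G$ whose vertex set is partitioned into $p$ *blocks*, each inducing $H_n^j$.
2. The graph $H_n$ has a channel of order $2^{\Omega(n\log n)}$ with at most $n$ values, computable in time $2^{O(n\log n)}$.
3. Unless the critical class is $\mathsf{Tree}_1$ or $\mathsf{Tree}_2$, this is also a channel of $H_n^j$.

*Proof.* For half graphs and crowns, take the graph with $pn$ vertices per side, cut the indices into $p$ intervals, and apply Lemma 6.2.

For $\mathsf{Tree}_j$, fix an odd $e\ge3$ larger than the number of vertices of every graph in $\mathcal O$. Let $D$ be a power of two, let $n=D^e$, and let $H_n$ be the graph of high girth from Section 2. Let $H$ be the disjoint union of $p$ copies of $H_n$. Every induced subgraph of $H^j$ with at most $e$ vertices belongs to $\mathsf{Tree}_j\subseteq\mathcal G$, and so is not in $\mathcal O$. Hence $H^j\in\mathcal G$. Lemma 6.3 supplies the channel. ∎

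### 6.2 The reduction

**Proposition 6.5.** The lower bounds of Theorem 1.1 hold.

*Proof.* Take a 3-CNF formula with $M$ clauses. We first choose blocks with a channel of order at least $2^s$.

- In case (b), a block is a single edge and $s=1$. Its channel consists of the two proper colorings with values $1,2$. By Proposition 2.1, one fixed family among matchings, cliques and complete bipartite graphs provides, for every $p$, a member of $\mathcal G$ partitioned into $p$ blocks.
- In case (c), use Corollary 6.4 with $n=\Theta(M^{1/4})$ and $s=\Theta(n\log n)$.

Divide the clauses into $g=\lceil M^{1/4}\rceil$ groups of $O(M^{3/4})$ clauses each. For $i<i'$, let $S_{ii'}$ be the set of propositional variables that occur in groups $i$ and $i'$ and in no group between them. Then $\sum|S_{ii'}|\le3M$. The formula is satisfiable exactly when the groups have satisfying assignments such that those of groups $i$ and $i'$ agree on $S_{ii'}$, for all $i<i'$.

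Cut each $S_{ii'}$ into chunks of at most $s$ variables, using $p\le3M/s+g^2$ chunks in all. Take a pattern in $\mathcal G$ with one block for each chunk. Give different blocks disjoint sets of values. In each block, assign distinct indices of the channel to the truth assignments of its chunk.

The body has a variable $Y_i$ for each group, and a unary atom that lists the satisfying assignments of that group. Consider the block of a chunk $K\subseteq S_{ii'}$. For each left vertex $v$, add a binary atom on $(Y_i,X_v)$ with the tuples $(y,\alpha_{y|K}(v))$. For each right vertex $v$, add a binary atom on $(Y_{i'},X_v)$ with the tuples $(y,\beta_{y|K}(v))$. The body is a forest of stars.

Let $R$ be equality. Disequalities between different blocks always hold. Those inside the block of $K$ hold exactly when $Y_i$ and $Y_{i'}$ agree on $K$. So the query is true if and only if the formula is satisfiable.

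For $\mathsf{Tree}_1$ and $\mathsf{Tree}_2$ we make one change. Rename each value $z$ on the right sides to a fresh value $z'$, and let $R$ consist of the pairs $(z,z')$ and $(z',z)$. This relation is symmetric and has degree one. Edges within a side now impose no constraint, so the channel of $H_n$ gives the same equivalence.

The instance has size $2^{O(M^{3/4})}$ and is built in time $2^{o(M)}$. In case (b), $k=2p=O(M)$. In case (c),
$$k=2np=O(M/\log M+M^{3/4}),$$
so $k\log k=O(M)$. Either of the excluded running times would decide the formula in time $2^{o(M)}$. ∎

### 6.3 Proofs of the main theorems

*Proof of Theorem 1.1.* The upper bounds in (a) and (c) follow from Proposition 5.1, with $C$ the set of endpoints of a maximal matching. The upper bound in (b) follows from Propositions 4.4 and 5.2. The lower bounds are Proposition 6.5.

The class $\mathcal G$ contains a class closed under induced subgraphs exactly when that class has no member in $\mathcal O$. By Proposition 2.1, this decides case (a). To test whether a graph lies in a critical class, try all divisions into two sides of the prescribed kinds. The edges across must form a forest, or have nested neighborhoods, or omit only a matching, for trees, half graphs and crowns respectively. ∎

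*Proof of Theorem 1.2.* Proposition 5.1 gives the upper bounds in (a) and (c). In case (b), $\mathcal G$ has bounded clique number and contains no critical class. Take the cover from Proposition 4.4 and replace each clique by its individual edges. The load stays bounded, so Proposition 5.2 bounds the rank.

For the lower bound in (b), take a member of $\mathcal G$ with $2p$ vertices and a perfect matching, where $p=\lfloor k/2\rfloor$. Giving each matching edge its own two values yields a channel of order $2^p$.

In case (c), suppose first that $\mathcal G$ contains all cliques. A conjunction of unary predicates that accepts two permutations of $[k]$ also accepts a tuple with a repeated value. So the rank is at least $k!$. Otherwise $\mathcal G$ contains a critical class with index $0$, and Corollary 6.4 applies with $n=\Theta(k)$. ∎

*Proof of Theorem 1.3.* One direction is Proposition 4.4. For the other, suppose that $\mathcal G$ contains a critical class, and take $H_n^j\in\mathcal G$ from Corollary 6.4. Restrict a cover of $H_n^j$ of load $t$ to the edges between the sides. Each piece becomes at most two vertex-disjoint bicliques, so we obtain a cover of $H_n$ by bicliques of load at most $t$.

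By Proposition 5.2, the disequalities of $H_n$ have rank at most $2^{O(tn)}\log n$ over $[n]$. The channel shows that this rank is $2^{\Omega(n\log n)}$. Hence $t=\Omega(\log n)$. ∎

## 7 Related Work

**Queries with disequalities and negation.** The bound $2^{O(k\log k)}$ goes back to [16], and Proposition 5.1 is a variant of that argument. Theorem 1.1 shows that this bound is optimal under ETH. Koutris, Milo, Roy and Suciu [11] extend select-project-join plans to disequalities. They prove NP-hardness even when both the body and the pattern have bounded treewidth, and give conditions on the body under which every pattern is tractable. We restrict the pattern instead.

The tensor viewpoint is that of [1]. The decomposition there enumerates all proper colorings of the pattern, and has $2^{\Omega(k\log k)}$ terms already for a perfect matching. That paper also uses symmetry to recover the single-exponential bound for the $k$-path query. Zhao et al. [20] and Frisk and Koutris [7] study negation without degree bounds, where the main issue is the exponent of $N$.

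**Color coding and superexponential lower bounds.** Proposition 5.2 combines color coding [3] with random separation [4]. Encoding $n\log n$ bits by a permutation and grouping clauses are familiar from the lower bounds of Lokshtanov, Marx and Saurabh [13] and of Cygan et al. [5]. Lemma 6.3 obtains the same capacity from patterns of high girth.

**Graph structure.** Graphs that exclude an induced tree and a biclique subgraph have bounded degeneracy; see Scott, Seymour and Spirkl [18]. Such graphs have covers of bounded load by stars. Theorem 1.3 also allows dense graphs.

The closest structural results we know concern equality-based adjacency labels [8, 9]. Harms and Zamaraev [9] consider bipartite graphs that exclude a half graph, a subdivided star, and the bipartite complement of that star. They express these graphs as Boolean combinations of boundedly many disjoint unions of bicliques. Our algorithm needs a union, since a crown is such a Boolean combination and is expensive.

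The configurations in Lemma 4.1 are the semi-ladders of Fabiański et al. [6]. Lemma 4.2 adapts the irreducibility argument for equational theories of Pillay and Srour [17]. The alternative in Lemma 4.3 is modeled on the one between weak normality and pseudoplanes in stability theory.

## 8 Concluding remarks

For finitely defined classes of patterns, and under ETH, covers of bounded load account for every case in which the queries (1) have single-exponential overhead.

Finite definability cannot be dropped from Theorem 1.2. Consider the induced subgraphs of the graphs of high girth from Section 2, with $D\ge4$ a power of two and $e=D-1$. Lemma 6.3 gives rank $2^{\Omega(k\log\log k)}$ for infinitely many $k$. On the other hand, a subgraph of minimum degree three has at least $2^{D/2}$ vertices. So every member with $k$ vertices has an orientation of out-degree at most $\Delta=O(\log k)$.

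Now apply the sampling of Lokshtanov et al. [14] independently to each value. Mark each vertex with probability $1/(\Delta+1)$, and allow the value at the marked vertices that have no marked out-neighbor. Only proper colorings are allowed, and each is allowed with probability at least $(3\Delta+3)^{-k}$. A union bound gives rank at most $2^{O(k\log\log k)}\log N$.

Three questions remain open:

- Does the lower bound in Theorem 1.1(c) hold for equality when the only critical classes present are $\mathsf{Tree}_1$ or $\mathsf{Tree}_2$? The assignments of Lemma 6.3 repeat values within a side, which a clique of disequalities forbids.
- How does the load in Theorem 1.3 depend on $\mathcal O$? The compactness argument gives no explicit bound.
- Is there a similar classification for the not-all-equal predicates of higher arity from [1]?
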